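# Divisibility and Parity Constraints for Upper Bounds on Sizes of Constant-Weight Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $A(n,d,w)$ for the maximum size of a binary code of length $n$, constant weight $w$ and minimum distance at least $d$. We add divisibility and parity constraints to Delsarte's linear program and prove twenty-five upper bounds for $n\le 28$, each smaller than the best earlier bound known to us. Sixteen of them improve entries in the list of twenty-three bounds of Kang, Kim, and Toan. For instance, $A(28,6,11)\le 104230$ becomes $A(28,6,11)\le 102972$. We also give a closed-form bound for $d=6$. On an infinite family of parameters, its difference from the optimum of Delsarte's program is exponentially large.

## I. Introduction

Let $n,d,w$ be positive integers. An $(n,d,w)$ *constant-weight code* is a set of binary vectors of length $n$ and weight $w$, any two of which differ in at least $d$ positions. The maximum size of such a code is $A(n,d,w)$. This paper concerns upper bounds only. Tables that include lower bounds are kept in [3].

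Agrell, Vardy, and Zeger [1] tabulated upper bounds for $n\le28$ in 2000, many of them from Delsarte's linear program [6] with extra constraints. In 2005, further entries were lowered by Schrijver [14], using semidefinite programming, and by Mounits, Etzion, and Litsyn [12]. In 2011, Kang, Kim, and Toan [9] obtained twenty-three new bounds, twenty-two of which lower the previous value by $1$. Stronger semidefinite programs were later solved by Kim and Toan [10], Polak [13], and Chang [4]. In 2026, Chen, Zhu, and Long [5], Tseng and Yu [15], and Liu [11] improved bounds for unrestricted codes by using integrality at a fixed code size. A constant-weight version is suggested in [15] but not carried out.

Here we use two types of constraints. The first comes from a divisibility relation among the numbers of codewords containing given sets of coordinates. The second refines the $2$-row $k$-column formulas of [9] by the number of columns of odd weight. Together they give the twenty-five bounds of Theorem 19, sixteen of which improve bounds of [9], by up to $1258$. Every certificate is written out, so no solver is needed.

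Section II recalls Delsarte's method. Sections III and IV treat the two types of constraints. Section V gives a bound on $A(n,6,w)$ for all $n\ge 2w\ge 8$. It lies exponentially far below Delsarte's optimum, in the additive sense, when $w$ is large, $5w/2\le n\le 3w-4$, and an explicit rational number is not an integer.

## II. Delsarte's Method for Constant-Weight Codes

### A. Upper bounds and the dual distribution

Throughout, $d$ is even, $6\le d<2w\le n$, and $v=n-w$. We identify vectors with their supports, and $\mathcal C$ is an $(n,d,w)$ constant-weight code of size $M$. Subsets of codes are codes, so excluding one size $M$ proves $A(n,d,w)\le M-1$.

**Theorem 1** (Johnson [7]).
$$A(n,d,w)\le\Big\lfloor \frac nw A(n-1,d,w-1)\Big\rfloor,\qquad A(n,d,w)\le\Big\lfloor \frac nv A(n-1,d,w)\Big\rfloor .$$

**Theorem 2** (Delsarte [6, Sec. 4.2]). *The space of real functions on the $w$-sets is an orthogonal sum $U_0\oplus\dots\oplus U_w$, where $U_0\oplus\dots\oplus U_j$ consists of the polynomial functions of degree at most $j$ in the coordinates.*

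*The adjacency matrix of distance $2i$ acts on $U_j$ as the scalar*
$$E_i(j)=\sum_h(-1)^{i-h}\binom j{i-h}\binom{w-j}h\binom{v-j}h .$$
*In particular, $\theta:=E_1=(w-j)(v-j)-j$ and $\kappa:=E_w=(-1)^j\binom{v-j}{w-j}$. With $E_{-1}=E_{w+1}=0$,*
$$\theta E_i=(i+1)^2E_{i+1}+i(n-2i)E_i+(w-i+1)(v-i+1)E_{i-1}.\tag{1}$$

*The matrix with entries $\binom{|c\cap c'|}t$ acts on $U_j$ as*
$$\sigma_t(j)=\binom{w-j}{t-j}\binom{n-t-j}{w-t},$$
*which is zero for $j>t$.*

Let $MA_i$ be the number of ordered pairs of codewords at distance $i$. Let $MB_j$ be the squared norm of the projection of the indicator function of $\mathcal C$ on $U_j$. Thus $B_j\ge0$ and $B_0=M/\binom nw$.

For a function $\alpha$ of $j$, put $\langle\alpha\rangle=\sum_j\alpha(j)B_j$. Then $\langle E_i\rangle=A_{2i}$, and (1) gives
$$\begin{gathered}\langle1\rangle=1,\qquad\langle\theta\rangle=0,\qquad\langle\theta^2\rangle=wv,\\ \langle\kappa\rangle=A_{2w},\qquad \langle\kappa\theta\rangle=w(v-w)A_{2w}+(v-w+1)A_{2w-2}.\end{gathered}\tag{2}$$

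We call $(\alpha,G)$ a *certificate* if $\alpha(j)\ge0$ for $1\le j\le w$ and $\langle\alpha\rangle\le G$. In that case
$$\sum_{j\ge1}\alpha(j)B_j\le S:=G-\alpha(0)M\Big/\binom nw.\tag{3}$$
A linear programming bound uses only $S\ge0$. We shall prove positive lower bounds on $S$.

### B. Some known constraints

The following constraints are of the kind used in [1], [9].

**Lemma 3.** *Let $d=6$.*

*(a) If $n=2w$, then $A_{2w}+A_{2w-2}\le1$.*

*(b) If $n=2w+1$, then $vA_{2w}+2A_{2w-2}\le v$.*

*(c) If $n=2w+3$, then $A_{2w}\le\lfloor v/3\rfloor$.*

*Proof.* Fix $c\in\mathcal C$ with complement $\bar c$. In (a), at most one codeword is within distance $2$ of $\bar c$.

In (b), a codeword disjoint from $c$ is within distance $4$ of every $w$-set meeting $c$ in at most one point. Also, the codewords meeting $c$ in exactly one point omit pairwise disjoint pairs from $\bar c$.

In (c), the codewords disjoint from $c$ omit pairwise disjoint triples from $\bar c$. In each case, average over $c$. ∎

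For $(n,d,w)=(27,8,13)$, it is proved in [9, Sec. III] that
$$A_{24}+A_{26}\le1,\qquad A_{22}+6A_{24}+26A_{26}\le26.\tag{4}$$

As in [9], let $P_k^+(x)$ and $P_k^-(x)$ be the sums of $\binom xh\binom{n-x}{k-h}$ over even and odd $h$, respectively. Then $P_k=P_k^+-P_k^-$ is the Krawtchouk polynomial.

View $\mathcal C$ as an $M\times n$ matrix. For a set $K$ of columns, let $\mathrm{wt}(K)$ be the weight of their sum modulo $2$. Since $P_k(d(c,c'))=\sum_{|K|=k}(-1)^{|c\cap K|+|c'\cap K|}$,
$$\sum_{c,c'\in\mathcal C}P_k(d(c,c'))=\sum_{|K|=k}(M-2\,\mathrm{wt}(K))^2.\tag{5}$$
Let $p_k(j)$ be the eigenvalue on $U_j$ of the matrix with entries $P_k(d(c,c'))$. Then (5) gives the inequality of [2]:
$$\langle p_k\rangle\ge\binom nk\Big/M\qquad\text{if $M$ is odd}.\tag{6}$$

## III. Divisibility Constraints

For a set $T$ of coordinates, let $\lambda(T)$ be the number of codewords containing $T$. Over all $t$-sets, $\lambda$ has mean $\mu_t=M\binom wt/\binom nt$. Let $V_t$ be its variance. For fixed $1\le t\le w$, put
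$$\beta=\frac{w-t+1}{n-t+1},\qquad \pi_j=\frac{(t-j)(n-t-j+1)}{t(n-t+1)}.$$

Let $\psi(y)=\{y\}(1-\{y\})$, where $\{y\}$ is the fractional part of $y$. An integer-valued random variable $X$ with mean $y$ has variance at least $\psi(y)$, because $(X-\lfloor y\rfloor)(X-\lfloor y\rfloor-1)\ge0$.

The next two results do not use the minimum distance. They hold for any multiset of $M$ sets of size $w$, with $B_j$ defined from the multiplicity function.

**Lemma 4.**
$$V_t=\frac{\mu_t}{\binom wt}\sum_{j=1}^t\sigma_t(j)B_j,\qquad \beta^2V_{t-1}=\frac{\mu_t}{\binom wt}\sum_{j=1}^t\pi_j\sigma_t(j)B_j .$$

*Proof.* By Theorem 2,
$$\sum_{|T|=t}\lambda(T)^2=\sum_{c,c'}\binom{|c\cap c'|}t=M\langle\sigma_t\rangle .$$
The term $j=0$ equals $\binom nt\mu_t^2$, which gives the first formula. The second follows from $\beta^2\sigma_{t-1}(j)/\binom n{t-1}=\pi_j\sigma_t(j)/\binom nt$. ∎

Call a quadratic polynomial $\ell$ *admissible* if $\ell(y)\le\psi(y)$ for all $y\in\beta\mathbb Z$. We always write its leading coefficient as $-\gamma$, with $\gamma>0$. Admissibility is a finite check, since only the points where $\ell>0$ matter.

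**Proposition 5** (Divisibility formula). *If $\ell$ is admissible, then*
$$V_t-(1-\gamma)\beta^2V_{t-1}\ge\ell(\mu_t).$$

*Proof.* Choose a $(t-1)$-set $T'$ uniformly, and then a $t$-set $T\supset T'$ uniformly. We have $\sum_{T\supset T'}\lambda(T)=(w-t+1)\lambda(T')$. So the conditional mean of $\lambda(T)$ is $y=\beta\lambda(T')\in\beta\mathbb Z$, and its conditional variance is at least $\psi(y)\ge\ell(y)$.

The variable $y$ has mean $\mu_t$ and variance $\beta^2V_{t-1}$. By the law of total variance,
$$V_t\ge\beta^2V_{t-1}+\mathbb E\,\ell(y)=\beta^2V_{t-1}+\ell(\mu_t)-\gamma\beta^2V_{t-1}.\qquad∎$$

**Remark 6.** The polynomial $\ell_0(y)=(y-\lfloor\mu_t\rfloor)(\lfloor\mu_t\rfloor+1-y)$ is always admissible, and it gives $V_t\ge\psi(\mu_t)$. This special case goes back to Johnson [7], [8] (see also [1]). The choices with $\gamma<1$ reduce the coefficients of the $B_j$ with small $j$. For unrestricted codes, comparing an integrality bound with the slack of a dual polynomial, as we do next, appears in [11].

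Put $s(j)=\sigma_t(j)\big(1-(1-\gamma)\pi_j\big)$.

**Proposition 7.** *Let $(\alpha,G)$ be a certificate, $\ell$ admissible and $R>0$. If $s(j)\le R\alpha(j)$ for $1\le j\le t$, then*
$$\ell(\mu_t)\le R\mu_tS\Big/\binom wt.\tag{7}$$

*Proof.* By Lemma 4 and Proposition 5, $\ell(\mu_t)\le\mu_t\binom wt^{-1}\sum_{j=1}^t s(j)B_j$. Now apply (3). ∎

When $n\in\{2w,2w+1\}$, we can also use complements. Append a $1$ to every codeword if $n$ is odd. In both cases, then adjoin the complements of all the words. The result is a multiset $\mathcal C^*$ of size $2M$, length $2v$ and weight $v$. A star marks quantities computed for $\mathcal C^*$.

**Proposition 8.** *Let $n\in\{2w,2w+1\}$, $1\le t\le w$ and $R>0$. Let $(\alpha,G)$ be a certificate for $\mathcal C$, and let $\ell$ be admissible for $\beta^*$. Suppose that for every even $j$ with $2\le j\le t$ we have $s^*(j)\le R\alpha(j)$ and, if $n$ is odd, also $s^*(j)\le R\alpha(j-1)$. Then*
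$$\ell(\mu_t^*)\le \eta R\mu_t^*S\Big/\binom vt,\tag{8}$$
*where $\eta=2$ for even $n$ and $\eta=1$ for odd $n$.*

*Proof.* Complementation acts on $U_j^*$ as $\kappa^*=(-1)^j$. Hence $B_j^*=0$ for odd $j$. If $n=2w$, it also follows that $B_j^*=2B_j$ for even $j$.

Let $n=2w+1$. Restriction to the sets containing the new coordinate maps the complement-invariant functions bijectively onto the functions on $w$-sets. It halves inner products and does not raise degrees.

Conversely, use $\pm1$ variables and let $j\le t$ be even. A monomial of degree at most $j$ has an invariant extension of degree at most $j$: multiply it by the new variable if its degree is odd. So $U_0^*\oplus U_2^*\oplus\dots\oplus U_j^*$ maps onto $U_0\oplus U_1\oplus\dots\oplus U_j$. Therefore $U_j^*$ maps onto $U_{j-1}\oplus U_j$ for even $j\ge2$, and $B_j^*=B_{j-1}+B_j$.

In both cases $\sum_{j=1}^ts^*(j)B_j^*\le\eta RS$. Apply Lemma 4 and Proposition 5 to $\mathcal C^*$. ∎

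We use the following polynomials. Each is positive at no more than ten points of $\beta\mathbb Z$, and substitution at these points shows that it is admissible.

| | $\beta$ | polynomial | $\gamma$ |
|---|---|---|---|
| $\ell_1$ | $3/8$ | $(24-y)(8y-169)/144$ | $1/18$ |
| $\ell_2$ | $4/19$ | $x(109-5x)/3610$, with $x=19(y-4)$ | $1/2$ |
| $\ell_3$ | $4/21$ | $(285+81x-4x^2)/4410$, with $x=21(y-5)$ | $2/5$ |
| $\ell_4$ | $3/10$ | $0.18-(y-52.5)^2/4$ | $1/4$ |
| $\ell_5$ | $4/11$ | $5(y-68)(72-y)/192$ | $5/192$ |
| $\ell_6$ | $5/12$ | $(72+16x-x^2)/720$, with $x=12(y-53)$ | $1/5$ |

**Example 9.** Let $(n,d,w)=(28,6,11)$, $M=102973$ and $t=8$. The numbers $-3$ and $7$ are consecutive values of $\theta$. By (2), $\alpha=(\theta+3)(\theta-7)$ and $G=166$ form a certificate. Here $\mu_8=M/18837$ and $S=166-30\mu_8$.

The points of $\beta\mathbb Z$ where $\ell_3>0$ are the following.

| $x$ | $-1$ | $3$ | $7$ | $11$ | $15$ | $19$ | $23$ |
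|---|---|---|---|---|---|---|---|
| $441\,\ell_3$ | 20 | 49.2 | 65.6 | 69.2 | 60 | 38 | 3.2 |
| $441\,\psi$ | 20 | 54 | 98 | 110 | 90 | 38 | 38 |

For $1\le j\le8$,
$$\frac{s(j)}{\alpha(j)}=\frac{(11-j)(18-j)}{36}\Big(1-\frac{(8-j)(21-j)}{280}\Big)\le\frac{83}{35}.$$
The left side of (7) exceeds $0.15751$, while the right side is less than $0.15746$. Hence $A(28,6,11)\le102972$.

**Proposition 10.** *No code has the parameters and size in a row of Table I.*

**Table I.** Starred rows use (8), with $\mu=\mu_t^*$. The other rows use (7), with $\mu=\mu_t$. The two sides are computed from the exact $\mu$ and $S$. The left side is rounded down and the right side up.

| $(n,d,w)$ | $M$ | $t$ | $\ell$ | $R$ | $\mu$ | $S$ | left | right |
|---|---|---|---|---|---|---|---|---|
| $(18,6,9)^*$ | 423 | 5 | $\ell_0$ | 175/36 | 12.44118 | 0.25398 | .24653 | .24382 |
| $(20,6,10)$ | 1419 | 5 | $\ell_1$ | 11 | 23.06424 | 0.09249 | .10081 | .09312 |
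| $(22,6,9)$ | 3734 | 6 | $\ell_0$ | 26/9 | 4.20377 | 1.10948 | .16224 | .16041 |
| $(23,6,10)$ | 7453 | 7 | $\ell_0$ | 1 | 3.64811 | 7.46784 | .22806 | .22703 |
| $(23,6,11)^*$ | 7950 | 7 | $\ell_0$ | 80.85 | 36.38444 | 0.05130 | .23664 | .19054 |
| $(25,6,11)$ | 24592 | 8 | $\ell_0$ | 1 | 3.75164 | 8.19857 | .18667 | .18642 |
| $(26,6,11)$ | 41452 | 8 | $\ell_2$ | 2.44 | 4.37796 | 2.24380 | .14540 | .14527 |
| $(27,6,11)$ | 65757 | 8 | $\ell_0$ | 40/9 | 4.88718 | 0.76018 | .10009 | .10008 |
| $(27,6,12)$ | 84536 | 8 | $\ell_0$ | 22.5 | 18.84861 | 0.14939 | .12847 | .12799 |
| $(27,6,13)^*$ | 91053 | 9 | $\ell_4$ | 114.2 | 52.78435 | 0.05217 | .15978 | .15710 |
| $(28,6,11)$ | 102973 | 8 | $\ell_3$ | 83/35 | 5.46653 | 2.00414 | .15751 | .15746 |
| $(28,6,14)^*$ | 169730 | 9 | $\ell_0$ | 240.24 | 98.39420 | 0.00966 | .23880 | .22817 |
| $(27,8,13)^*$ | 11896 | 7 | $\ell_5$ | 7.3 | 68.96232 | 0.45013 | .07612 | .06603 |

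*Proof.* In every row the left side exceeds the right side, so it remains to give the certificates. The conditions $\alpha(j)\ge0$ and those on $R$ are checked by substituting each $j$ in the formulas below.

*Case 1: $n\ge2w+4$.* For $(n,w)=(22,9),(26,11),(27,11),(28,11)$, take $\alpha$ to be
$$(\theta+3)(\theta-5),\quad(\theta+5)(\theta-3),\quad(\theta+4)(\theta-5),\quad(\theta+3)(\theta-7),$$
respectively. The roots are $\theta(w-1)$ and $\theta(w-2)$. By (2), we may take $G=102,150,156,166$. In each case $\sigma_{w-3}=(\theta+w)\alpha/36$.

*Case 2: $n=2w+3$.* Put $u=(-1)^{w-j}(w+2-j)$, which takes the values $2,-3,4,-5,\dots$. Then $u^2=\theta+w+4$ and $u^3-u=6(-1)^w\kappa$. Let
$$f=(u+5)(u+3)(u-4)(2u-7)=2u^4-62u^2+420+(u^3-u),$$
$$h=\tfrac7{24}(u+3)(u-4)(11-u)=\tfrac7{24}\big(12u^2-132-(u^3-u)\big).$$
By (2) and Lemma 3(c), we have the following certificates.

- For $w=10$: $\alpha=1.8f+h$, with $\langle\alpha\rangle=377.7+9.05A_{20}\le413.9=G$.
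- For $w=11$: $\alpha=1.95f+h$, with $\langle\alpha\rangle=497.6-9.95A_{22}\le497.6=G$.
- For $w=12$: $\alpha=f$, with $\langle\alpha\rangle=300+6A_{24}\le330=G$.

Here $\sigma_{w-3}=(u^2-4)(u^2-9)(u^2-16)/36$ and $\sigma_{w-4}=\sigma_{w-3}\cdot(u^2-25)/16$.

*Case 3: $n=2w+1$.* Here $v\in\{12,14\}$. Put $u=\kappa=(-1)^j(v-j)$, which takes the values $-1,2,-3,4,\dots$ and satisfies $u^2=\theta+v$.

For $d=6$, take $\alpha=(u+5)(u+3)(u-2)(u-4)$. By (2) and Lemma 3(b),
$$\langle\alpha\rangle=2v^2-26v+120+(4v-28)A_{2w}+4A_{2w-2}\le2v^2-24v+120 .$$
So $G=120$ for $n=23$, and $G=176$ for $n=27$.

For $(27,8,13)$, take
$$\begin{aligned}\alpha&=(u+7)(u+5)(u+1)(u-2)(u-4)(u-6)\\&=u^6+u^5-65u^4-5u^3+1024u^2-716u-1680.\end{aligned}$$
From (1) and $A_2=A_4=A_6=0$ we obtain $\langle u^2\rangle=14$, $\langle u^4\rangle=378$, $\langle u^6\rangle=14938$, and
$$\langle u\rangle=A_{26},\quad \langle u^3\rangle=27A_{26}+2A_{24},\quad\langle u^5\rangle=1067A_{26}+154A_{24}+12A_{22}.$$
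By (4), $\langle\alpha\rangle=3024+12A_{22}+144A_{24}+216A_{26}\le3408=G$.

*Case 4: $n=2w$.* Now $\kappa=(-1)^j$. For $n=28$, take $\alpha=(\theta+8)(\theta-6)+8(1-\kappa)(1-\theta)$. By Lemma 3(a), $\langle\alpha\rangle=156-8A_{28}+8A_{26}\le164=G$.

For $n=18$ and $n=20$, the size $M$ is odd. Take, respectively,
$$\alpha=(\theta+7)(\theta-3)-6(1-\kappa)(1+\theta)-\tfrac5{84}p_1-\tfrac3{224}p_3,$$
$$\alpha=(\theta+4)(\theta-10)+6(1-\kappa)(\theta+2)-\tfrac1{576}p_5 .$$
By (2), (6) and Lemma 3(a), we may take $G=60-12/M$ and $G=72-323/(12M)$.

To evaluate the $p_k$, write $P_k(d(c,c'))$ in the basis $\binom{|c\cap c'|}0,\binom{|c\cap c'|}1,\dots$ and apply Theorem 2.

| $n$ | $k$ | coefficients | nonzero values of $p_k$ |
|---|---|---|---|
| 18 | 1 | $-18,\,4$ | $p_1(1)=51480$ |
| 18 | 3 | $-816,\,480,\,-224,\,64$ | $p_3(1)=27456,\ p_3(3)=59136$ |
| 20 | 5 | $-15504,\,12240,\,-8960,\,5824,\,-3072,\,1024$ | $p_5(1)=82368,\ p_5(3)=118272,\ p_5(5)=258048$ |

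This completes the list of certificates. ∎

## IV. Parity Constraints

By the $1$-row $k$-column formula of [9], the mean of $\mathrm{wt}(K)$ over all $k$-sets is $m_k=MP_k^-(w)/\binom nk$. Put
$$W_k=\sum_{|K|=k}(\mathrm{wt}(K)-m_k)^2 .$$
In this notation, the $2$-row $k$-column formulas of [9] say that
$$W_k\ge\binom nk\psi(m_k).\tag{9}$$

**Lemma 11.** *Let $g=\sum_{k\ge0}a_kP_k$ and $\bar g=\sum_{k\ge0} a_kP_k(w)^2/\binom nk$.*

*(a) If $g(x)\le0$ for all even $x\ge d$, then $\sum_{k\ge1}a_kW_k\le M(g(0)-\bar gM)/4$.*

*(b) If $g(x)=\binom{w-x/2}t$, then $\binom ntV_t=4\sum_{k\ge1}a_kW_k$.*

*Proof.* The mean of $M-2\,\mathrm{wt}(K)$ is $MP_k(w)/\binom nk$. So (5) gives
$$\sum_{c,c'}g(d(c,c'))=\bar gM^2+4\sum_{k\ge1}a_kW_k .$$
In (a), the left side is at most $Mg(0)$.

In (b), the left side equals $\binom nt(\mu_t^2+V_t)$. Applying the same identity to the family of all $w$-sets shows that $\bar g=\binom wt^2/\binom nt$. Hence $\bar gM^2=\binom nt\mu_t^2$. ∎

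Let $q$ be the number of columns of odd weight. Note that $q\equiv Mw\pmod2$. The next result adapts the idea behind the bound of [2] for unrestricted codes with $M\equiv2\pmod4$.

**Proposition 12** (Parity formula). *For $1\le k\le n$ and every integer $r$,*
$$W_k+\binom nk(m_k-r)^2\ge\begin{cases}P_k^-(q)&\text{if $r$ is even},\\P_k^+(q)&\text{if $r$ is odd}.\end{cases}$$

*Proof.* The left side equals $\sum_K(\mathrm{wt}(K)-r)^2$. This is at least the number of $K$ with $\mathrm{wt}(K)\not\equiv r\pmod 2$. Finally, $\mathrm{wt}(K)$ is odd exactly when $K$ contains an odd number of the $q$ odd columns. ∎

**Lemma 13.** *For any four columns, the four column weights and the four numbers $\mathrm{wt}(K)$, where $K$ runs over their triples, add up to a multiple of $4$.*

*Proof.* A row with $0,1,2,3,4$ ones in these columns contributes $0,4,4,4,8$, respectively. ∎

In Examples 14–17 we apply Lemma 11(a) to $g(x)=4(d-x)(d+4-x)(d+6-x)$. Its coefficients $(a_3,a_2,a_1,a_0)$ are
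$$(3,8,27,32),\quad(3,2,20,-10),\quad(3,11,41,81),\quad(3,8,33,48)$$
for $(n,d)=(24,10),(26,10),(27,12),(28,12)$, respectively.

**Example 14.** In the four cases below, $q$ is even. Let $L(q)$ be the lower bound on $\sum_{k=1}^3 a_kW_k$ from Proposition 12, using for each $k$ the better of $r=\lfloor m_k\rfloor$ and $r=\lceil m_k\rceil$.

| $(n,d,w)$ | $M$ | bound of Lemma 11(a), rounded up | $\lfloor L(q)\rfloor$ for $q=0,2,4,\dots$ |
|---|---|---|---|
| $(24,10,10)$ | 170 | 2321 | 6160, 4368, 3376, 3024, 2896, 2896, 2928, 2896, 2704, 2556, 2800, 3792, 5584 |
| $(24,10,11)$ | 222 | 3012 | 4739, 3211, 3775, 4019, 4147, 4147, 4115, 4147, 4339, 4787, 5587, 6835, 8627 |
| $(27,12,12)$ | 139 | 4791 | 8846, 6414, 4898, 5234, 5462, 5514, 5486, 5474, 5574, 5882, 6494, 7506, 9014, 11114 |
| $(28,12,12)$ | 198 | 4178 | 8785, 6353, 4729, 5269, 5489, 5485, 5353, 5189, 5089, 5149, 5465, 6133, 7249, 9041, 11473 |

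Every lower bound exceeds the upper bound in its row, so these four sizes are impossible.

**Example 15.** Let $(n,d,w)=(28,12,11)$ and $M=147$. Lemma 11(a) gives $3W_3+8W_2+33W_1<7217$. By Lemma 11(b) and Remark 6,
$$W_3+12W_2+83W_1=16\binom{28}3V_3>12619 .$$
By (9), $W_3>815$ and $W_2>75$. Hence
$$3W_3+8W_2+33W_1=\frac{33(W_3+12W_2+83W_1)+216W_3+268W_2}{83}>7380,$$
a contradiction.

**Example 16.** Let $(n,d,w)=(28,12,14)$ and $M=264$. Then $q$ is even, $m_1=m_3=132$, $m_2=137-\frac19$, and
$$3W_3+8W_2+33W_1\le11264/3.\tag{10}$$
Proposition 12 gives $W_3\ge P_3^-(q)$ and $W_2\ge1120/3-P_2^-(q)$. For $q\ge2$, this makes $3W_3+8W_2>4520$, contrary to (10). So $q=0$, every $\mathrm{wt}(K)$ is even, and $3W_3+33W_1\le768$.

In particular, $W_1<24$. The deviations of the column weights from $132$ are even and sum to zero. So either $W_1=0$, or exactly two or four deviations are $\pm2$ and the rest vanish.

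In the second case, at least $2\binom{26}3=5200$ four-sets contain exactly one deviating column. By Lemma 13, each of them contains a triple with $|\mathrm{wt}(K)-132|\ge2$. A triple lies in $25$ four-sets, so $W_3\ge4\cdot208$. This contradicts $3W_3\le768$.

Thus $W_1=0$. By Lemma 11(b) and Remark 6,
$$W_3+24W_2+299W_1=16\binom{28}3V_3\ge11648 .$$
Hence $3W_3+8W_2\ge11648/3$, contrary to (10).

**Example 17.** Let $(n,d,w)=(26,10,9)$ and $M=213$. Then
$$\begin{aligned}3W_3+2W_2+20W_1&<3607.3,\\ W_3+6W_2+28W_1=16\tbinom{26}3V_3&>4344.2,\\ 253W_3-736W_2+1596W_1&\ge0 .\end{aligned}$$
The last line is $B_3\ge0$, rewritten by means of Lemmas 4 and 11(b). Subtracting $0.59$ times the second line and $0.0021$ times the third from the first gives $W_3<556$.

For triples $K$, put $e(K)=\mathrm{wt}(K)-107$. Then $\sum e(K)=404$, so
$$\sum e(K)^2=W_3+404^2/2600<619.\tag{11}$$
Now $q$ is odd, and $P_3^+(q)\ge760$ for odd $q\le23$. By Proposition 12, $q=25$. Let $z$ be the only column of even weight. Then $e$ is odd on the $300$ triples containing $z$ and even on all other triples.

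Suppose that exactly $r$ of the odd columns have weight $1$ modulo $4$, with $1\le r\le24$. Then
$$r\binom{25-r}3+(25-r)\binom r3\ge2024$$
four-sets of odd columns have column weights adding up to $2$ modulo $4$. By Lemma 13, each contains a triple with $e\ne0$. So $\sum e^2\ge300+4\cdot2024/22=668$, contrary to (11).

Hence all odd column weights are congruent modulo $4$. For two odd columns $a,b$, counting row by row gives
$$\sum_{x\ne a,b}\mathrm{wt}(\{a,b,x\})=9M+8\,\mathrm{wt}(\{a,b\})-\mathrm{wt}(\{a\})-\mathrm{wt}(\{b\})\equiv3\pmod4 .$$
So if $e(\{a,b,z\})=1$, then $e(\{a,b,x\})\neq0$ for some $x\ne z$.

Put $\phi=e^2-e/2$. Then $\phi=1/2$ when $e=1$, $\phi\ge3/2$ for other odd $e$, and $\phi\ge3$ for nonzero even $e$. Therefore
$$\phi(\{a,b,z\})+\frac13\sum_{x\ne a,b,z}\phi(\{a,b,x\})\ge\frac32 .$$
Summing over the $300$ pairs gives $\sum\phi\ge450$, that is, $\sum e^2\ge652$. This contradicts (11).

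**Example 18.** Let $(n,d,w)=(28,10,14)$ and $M=2628$. Take
$$\begin{aligned}g&=\tfrac43(10-x)(14-x)(16-x)(18-x)(20-x)\\&=5P_5+16P_4+61P_3+128P_2+273P_1+336.\end{aligned}$$
By Lemma 11(b),
$$\begin{aligned}256\tbinom{28}5V_5&=W_5+20W_4+209W_3+1520W_2+8645W_1,\\64\tbinom{28}4V_4&=W_4+22W_3+252W_2+2002W_1.\end{aligned}$$
Lemma 11(a), Proposition 5 with $t=5$ and $\ell_6$, and $B_3\ge0$ give, respectively,
$$\begin{aligned}5W_5+16W_4+61W_3+128W_2+273W_1&<502334,\\3W_5+52W_4+451W_3+2544W_2+9919W_1&>13988782,\\25W_3-13W_1&\ge0.\end{aligned}$$
Subtracting $0.03$ times the second line and $1.89$ times the third from the first gives
$$4.91W_5+14.44W_4<82671 .$$
Here $q$ is even, $m_4=1308.16$ and $m_5=1314$. If $q=0$, Proposition 12 with $r=1309$ gives $W_4>6027$. If $q\ge2$, it gives $W_5\ge P_5^-(q)\ge29900$. Both contradict the last inequality.

**Theorem 19.** *The following upper bounds hold.*

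| $(n,d,w)$ | $A(n,d,w)\le$ | earlier bound | from |
|---|---|---|---|
| (18,6,9) | **422** | 424 | [9] |
| (20,6,10) | **1418** | 1420 | [9] |
| (22,6,9) | **3733** | 3736 | [14] |
| (23,6,10) | **7452** | 7521 | [1] |
| (23,6,11) | **7949** | 7953 | [1] |
| (24,6,11) | **14675** | 14682 | [1] |
| (24,6,12) | **15898** | 15906 | [1] |
| (25,6,11) | **24591** | 24630 | [1] |
| (25,6,12) | **30572** | 30587 | [1] |
| (26,6,11) | **41451** | 42017 | [12] |
| (26,6,13) | **61144** | 61174 | [1] |
| (27,6,11) | **65756** | 66078 | [9] |
| (27,6,12) | **84535** | 84573 | [9] |
| (27,6,13) | **91052** | 91079 | [9] |
| (28,6,11) | **102972** | 104230 | [9] |
| (28,6,14) | **169729** | 169739 | [9] |
| (27,8,13) | **11895** | 11897 | [9] |
| (24,10,10) | **169** | 170 | [9] |
| (24,10,11) | **221** | 222 | [9] |
| (26,10,9) | **212** | 213 | [9] |
| (28,10,14) | **2627** | 2628 | [9] |
| (27,12,12) | **138** | 139 | [9] |
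| (28,12,11) | **146** | 148 | [9] |
| (28,12,12) | **197** | 198 | [9] |
| (28,12,14) | **263** | 264 | [9] |

*Proof.* Proposition 10 and Examples 14–18 give all but four entries. The entries $(24,6,11)$, $(24,6,12)$, $(25,6,12)$ and $(26,6,13)$ follow in turn from $A(23,6,11)\le7949$ and Theorem 1. ∎

We know of no earlier bound that reaches any of these values. We do not improve the other seven entries of [9], namely $(18,6,8)$, $(28,6,13)$, $(24,10,12)$, $(27,10,9)$, $(26,12,10)$, $(27,12,13)$ and $(28,12,13)$. For $(27,10,9)$, the better bound $291$ is in [13].

## V. Applying to Long Codes of Distance Six

Case 1 of Proposition 10 extends to all lengths. Put
$$G=wv-(3w-n-2)(2n-5w+6),\qquad \nu=\frac{G(v+1)}{6(w-1)(w-2)},\qquad Q=\frac{\binom nw}{\binom{v+3}3}.$$

**Theorem 20.** *Let $n\ge2w\ge8$. If an $(n,6,w)$ constant-weight code has size $Q\mu>0$, then*
$$\mu(\nu-\mu)\ge\frac{w(v+1)}{(w-1)v}\,\psi(\mu).\tag{12}$$
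*Consequently,*
$$A(n,6,w)\le Q\Big(\nu-\frac{\psi(\nu)}{\nu+1}\Big).$$

*Proof.* The function $z=\theta+w=(w-j)(v-j+1)$ decreases in $j$. Put $z_1=z(w-1)=n-2w+2$ and $z_2=z(w-2)=2n-4w+6$. Then $\alpha=(z-z_1)(z-z_2)$ is nonnegative, and $\langle\alpha\rangle=G$ by (2).

Take $t=w-3$, so that $\mu_t=\mu$ and $\sigma_t=z\alpha/36$. Since $\alpha(0)=(w-1)(w-2)(v+2)(v+3)$,
$$S=\frac{6(w-1)(w-2)}{v+1}(\nu-\mu).$$
Proposition 7 with $\ell_0$ and $R=(w-1)v/36$ now gives (12).

In particular, $\mu\le\nu$. As $\psi$ is $1$-Lipschitz,
$$\nu(\nu-\mu)\ge\psi(\mu)\ge\psi(\nu)-(\nu-\mu),$$
which is the second claim. ∎

Let $\mathrm{LP}(n,w)$ be the optimum of Delsarte's program for $d=6$. It is the maximum of $\sum_iA_{2i}=\binom nwB_0$ over all reals $B_j\ge0$ such that the numbers $A_{2i}=\sum_jE_i(j)B_j$ are nonnegative, with $A_0=1$ and $A_2=A_4=0$. The next result is a constant-weight counterpart of the gap estimates for unrestricted codes in [11].

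**Theorem 21.** *There are absolute constants $w_0$ and $\varepsilon>0$ with the following property. If $w\ge w_0$ and $5w/2\le n\le3w-4$, then $\mathrm{LP}(n,w)=Q\nu$. If moreover $\nu$ is not an integer, then*
$$\mathrm{LP}(n,w)-A(n,6,w)\ge \varepsilon\, n^{-6}\binom nw .$$

*Proof.* The certificate in the previous proof uses only the constraints of the program. Hence $\mathrm{LP}(n,w)\le\binom nwG/\alpha(0)=Q\nu$.

We now construct a feasible point of this value. In the given range, $w-z_1\ge2$, $z_2>w$ and $z_2-z_1\le w$. So $wv-w^2/4\le G\le wv$. Put $B_0=G/\alpha(0)=\Theta(w^{-2})$,
$$B_{w-2}=\frac{w-z_1-B_0(z(0)-z_1)}{z_2-z_1},\qquad B_{w-1}=\frac{z_2-w+B_0(z(0)-z_2)}{z_2-z_1},$$
and $B_j=0$ otherwise. These numbers are nonnegative, because $B_0z(0)\le w^2/((w-1)(w-2))<2$ for $w\ge6$. They satisfy $\langle1\rangle=1$, $\langle z\rangle=w$ and $\langle\alpha\rangle=G$. By (1), this means $A_0=1$ and $A_2=A_4=0$.

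For $j\in\{w-2,w-1\}$ we have $v-j\le w$, so Theorem 2 gives
$$|E_i(j)|\le\sum_{h=0}^2\binom{w-h}{i-h}\binom2h\binom wh=\binom wi\binom{i+2}2 .$$
Therefore
$$A_{2i}\ge\binom wi\left[B_0\binom vi-\binom{i+2}2\right].$$
For $i=3,4$, the first term in the bracket tends to infinity and the second is bounded. For $5\le i\le w$ and $w\ge10$, we have $i\le v-5$. The first term is then at least $B_0\binom v5=\Theta(w^3)$, and the second is $O(w^2)$. So the point is feasible for large $w$, and $\mathrm{LP}(n,w)=Q\nu$.

Finally, $\nu=O(w)$ has denominator less than $6w^2$. If it is not an integer, then $\psi(\nu)\ge1/(12w^2)$. Since $Q=\Theta\big(n^{-3}\binom nw\big)$, Theorem 20 gives the stated gap. ∎

**Remark 22.** For $(n,w)=(11r,4r)$ we have $\nu=(364r+297)/192+O(1/r)$. The numerator is odd, so $\nu$ is not an integer for large $r$, and Theorem 21 applies. The gap is additive. It does not change the leading asymptotic term of the bound.
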